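# The least order of finite-dimensional compensators for 2×2 hyperbolic boundary control systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear 2×2 hyperbolic systems with bounded in-domain coupling, collocated boundary input and output, and a reflecting, possibly dynamic, opposite boundary are studied. The least order $n(\rho)$ of a linear time-invariant compensator with decay rate $\rho$ is estimated from both sides as $\rho\to\infty$. For analytic coupling, $n(\rho)$ is of order $\rho$, unless the plant has no eigenvalue. For coupling that is smooth near the actuator and arbitrary elsewhere, the upper exponential growth rate of $n(\rho)$ is determined exactly, in terms of finite-horizon Hankel singular values. A single interior jump can make the order exponential. If the coupling vanishes near the actuator, $n(\rho)$ is comparable to the bandwidth of the slow eigenvalues, up to an arbitrarily small relative change of $\rho$.

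## 1. Introduction

This article deals with linear 2×2 hyperbolic systems with bounded, spatially varying coupling. They are actuated and measured at one end and have a reflecting, possibly dynamic, boundary condition at the other. Observer-based backstepping achieves any prescribed decay rate for systems of this type (Vazquez et al., 2011; Deutscher et al., 2017), but the compensator is infinite-dimensional and has to be lumped. The question treated here is how many states are needed.

The starting point is Riesmeier and Woittennek (2022b). There, late-lumped observer-based feedback is shown to give a Riesz-spectral closed loop, and computations for a pneumatic line suggest that a small order suffices. The existence of finite-dimensional compensators has been studied for many system classes (Schumacher, 1981; Curtain, 1984; Logemann, 1993; Deutscher, 2013; Grüne and Meurer, 2022). Convergence of late lumping is treated by Auriol et al. (2019) and Riesmeier and Woittennek (2022a). Modal designs for hyperbolic systems are given by Dus et al. (2022), Selivanov and Fridman (2024) and Belhadjoudja et al. (2026). These works establish existence or analyze particular designs. The least order over all designs does not seem to have been determined for the present class.

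Let $n(\rho)$ be the least order of a linear time-invariant compensator with decay rate $\rho$. The following will be proven for $\rho\to\infty$.

* For analytic coupling, $n(\rho)\asymp\rho$, unless the plant has no eigenvalue. For coupling of Gevrey class $\gamma$, $n(\rho)=O(\rho^\gamma)$, and the exponent is optimal for this class (Theorem 9).
* If the coupling is smooth near the actuator, $\limsup\rho^{-1}\log(1+n(\rho))$ is given by a formula in the Hankel singular values of the time-reversed system (Theorem 10). For piecewise smooth coupling it is evaluated in Corollary 11. If, for instance, the only singularity is a jump of the $k$-th derivatives of both coefficients, at an interior point with travel time $z_0$ from the unactuated end, then $\log n(\rho)\sim 2z_0\rho/(k+1)$.
* If the coupling vanishes near the actuator, $n(\rho)$ is comparable to the bandwidth occupied by the plant eigenvalues with real part above $-(1\pm\varepsilon)\rho$ (Theorem 12).

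The upper bounds combine an intermediate system, in the sense of Riesmeier and Woittennek (2022a), with rational approximation of a Bézout identity, cf. Logemann (1993). They also use the expansion behind high-order absorbing boundary conditions (Engquist and Majda, 1977) and multipole expansions (Greengard and Rokhlin, 1987). The lower bounds start from the Hermite–Biehler inequality (Levin, 1964). That singularities of the coefficients produce logarithmic chains of eigenvalues is well known in scattering theory (Zworski, 1987). The main point here is that chains caused by interior singularities cannot be removed by any compensator of much lower order.

Section 2 introduces the system class. The compensator is constructed in Section 3, and restrictions that apply to every compensator are derived in Section 4. Section 5 combines the two, and Section 6 concludes.

## 2. Preliminaries

This section fixes the notation and collects the required properties of the plant and the closed loop.

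### 2.1 Basic notation

Throughout, $s=\sigma+i\omega$ and $\sigma^-=\max(-\sigma,0)$. The letters $C,c$ denote positive constants which may change from line to line. They may depend on the plant and on fixed parameters such as $\varepsilon,\eta,\ell$, but not on $\rho$, on the scale $R$ or on the compensator. The same holds for the thresholds in "for large $\rho$" and "for large $R$". The notation $f_1\asymp f_2$ means $cf_2\le f_1\le Cf_2$.

The singular values of a compact operator $\mathcal H$ are $\mu_1(\mathcal H)\ge\mu_2(\mathcal H)\ge\dots$, and $\mathcal H\in\mathfrak S_p$ means $\sum_j\mu_j(\mathcal H)^p<\infty$. A function $f$ is of Gevrey class $\gamma\ge1$ on a closed interval if $\|f^{(j)}\|_\infty\le C^{j+1}j!^\gamma$ for all $j$. For $\gamma=1$ this is analyticity.

For $R\ge1$ and $j\in\mathbb Z$, the *$R$-band* with index $j$ is $\{s:|\omega-jR|\le R/2\}$. Let $f$ be holomorphic on $\sigma_1-1<\sigma<\sigma_2+1$ and let $p,\delta>0$. By subharmonicity of $|f|^p$ on unit disks, at most
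$$2\delta^{-p}\int_{\sigma_1-1}^{\sigma_2+1}\int_{\mathbb R}|f|^p\,d\omega\,d\sigma\tag{1}$$
$R$-bands contain a point with $\sigma_1\le\sigma\le\sigma_2$ and $|f(s)|\ge\delta$.

### 2.2 System structure

The plant is
$$\begin{aligned}
\partial_tw_1&=\partial_zw_1+c_1(z)w_2,&\partial_tw_2&=-\partial_zw_2+c_2(z)w_1,\\
\dot\xi&=A_\xi\xi+B_\xi w_1(0,t),&w_2(0,t)&=C_\xi\xi+q\,w_1(0,t),\\
u(t)&=w_1(\tau,t),&y(t)&=w_2(\tau,t),
\end{aligned}\tag{2}$$
with $z\in(0,\tau)$, input $u$, output $y$ and state space $L^2(0,\tau;\mathbb C^2)\times\mathbb C^m$. The round-trip time is $T=2\tau$. The following assumption is in force throughout.

**Assumption 1.** All data are real, $c_1,c_2\in L^\infty(0,\tau)$, $q\neq0$, and $(A_\xi,B_\xi,C_\xi)$ is minimal. The case $m=0$ is allowed.

A *compensator of order $n$* is a real system
$$\dot x_K=A_Kx_K+B_Ky,\qquad u=C_Kx_K+D_Ky$$
with $n$ states. Its transfer function is denoted by $K$. The closed loop generates a $C_0$-semigroup, cf. Neves et al. (1986). The compensator *achieves the decay rate $\rho$* if the growth bound of this semigroup is at most $-\rho$. The least order of such a compensator is $n(\rho)$.

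A static reflection at the actuator can be absorbed into $D_K$ and does not change $n(\rho)$. The *plant eigenvalues* are those of (2) with $u=0$, that is, with this reflection removed.

**Example system.** In characteristic variables, the pneumatic line of Riesmeier and Woittennek (2022b) has the form (2) with
$$\dot\xi=-\theta\xi+2\theta w_1(0,t),\qquad w_2(0,t)=\xi-w_1(0,t),\qquad\theta>0,$$
and $c_1=c_2=0$. Let linear friction be added on $(0,\tau_0)$, where $0<\tau_0\le\tau$. After exponential scaling of $w_1$ and $w_2$, this gives
$$c_1=c_0e^{-2c_0z},\quad c_2=c_0e^{2c_0z}\ \text{ on }(0,\tau_0),\qquad c_1=c_2=0\ \text{ on }(\tau_0,\tau),\tag{3}$$
with $c_0>0$. The example will be taken up again in Section 5.

### 2.3 Frequency-domain description

Let $\Phi(z,s)$, with $\Phi(0,s)=I$, be the fundamental matrix of
$$\partial_z\varphi_1=s\varphi_1-c_1\varphi_2,\qquad\partial_z\varphi_2=-s\varphi_2+c_2\varphi_1,$$
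and put $M(s)=e^{-\tau s}\Phi(\tau,s)$. Then $\det M=e^{-Ts}$. The $j$-th term of the Neumann series of $M$ is an integral over $0<z_1<\dots<z_j<\tau$. Its entries are products of coupling coefficients and $e^{-st}$, where $t\in[0,T]$ is affine in each $z_i$ with slope $\pm2$. Hence
$$M(s)=\operatorname{diag}(1,e^{-Ts})+\int_0^TM_0(t)e^{-st}dt\tag{4}$$
with a bounded matrix function $M_0$. Define
$$\chi(s)=\det(sI-A_\xi),\qquad r(s)=q+C_\xi(sI-A_\xi)^{-1}B_\xi,$$
$$\begin{pmatrix}a\\ b\end{pmatrix}=M\begin{pmatrix}1\\ r\end{pmatrix},\qquad G=\frac{M_{12}}{M_{22}},\qquad d=\frac{e^{-Ts}}{M_{22}}.$$
The plant has the transfer function $b/a$, the functions $\chi a$ and $\chi b$ are entire, and
$$a=d+Gb.\tag{5}$$
By (4) and the Riemann–Lebesgue lemma, the following holds for a sufficiently large $\sigma_0>\|c_1\|_\infty+\|c_2\|_\infty$.

* **(P1)** $|\chi a|+|\chi b|\le C(1+|s|)^me^{T\sigma^-}$ on $\mathbb C$, and $|a|+|b|\le Ce^{T\sigma^-}$ for $|s|\ge\sigma_0$.
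* **(P2)** $a\to1$ and $b-qe^{-Ts}\to0$ as $|s|\to\infty$ in every right half-plane.
* **(P3)** $d\to1$, $e^{Ts}b\to q$ and $e^{Ts}a\to0$ uniformly as $\sigma\to-\infty$. For $\sigma\le-\sigma_0$, one has $|d-1|\le\frac14$ and $|e^{Ts}b/q-1|\le\frac14$.

### 2.4 The reflection kernel

By (4) and (P3), $G$ belongs to the Hardy space $H^2$ of the half-plane $\sigma<-\sigma_0$. Thus
$$G(s)=\int_0^\infty g(t)e^{st}dt,\qquad e^{-\sigma_0t}g\in L^2(0,\infty).$$
The *reflection kernel* $g$ is the impulse response of the time-reversed PDE with a non-reflecting end at $z=0$. In the lossless case $c_2=-c_1$, it coincides on $(0,T)$ with the impulse response of the plant. For $0<\ell<\tau$, the Hankel operator with horizon $\ell$ is
$$(\mathcal H_\ell\psi)(t)=\int_0^\ell g(t+t')\psi(t')\,dt',\qquad\psi\in L^2(0,\ell).$$

The function $G(z,s)=\Phi_{12}/\Phi_{22}$ satisfies $G(\tau,s)=G(s)$ and the Riccati equation
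$$\partial_zG=2sG-c_1-c_2G^2,\qquad G(0,s)=0.$$
For $\sigma\le-\sigma_0$ the unit disk is invariant, so that $|G|\le1$. Let $S(z,s)$ be an approximate solution with $|S|\le1$ and defect $E=\partial_zS-2sS+c_1+c_2S^2$. Then $\Delta=G-S$ satisfies
$$\partial_z\Delta=\big(2s-c_2(G+S)\big)\Delta-E,\tag{6}$$
and therefore
$$|\Delta(\tau,s)|\le Ce^{2(\tau-z)\sigma}|\Delta(z,s)|+C\sup_{[z,\tau]}|E(\cdot,s)|.\tag{7}$$

Where $c_1,c_2$ are smooth, put $S_N=\sum_{j=1}^N\alpha_js^{-j}$ with
$$2\alpha_1=c_1,\qquad2\alpha_{j+1}=\alpha_j'+c_2\sum_{i+l=j}\alpha_i\alpha_l.\tag{8}$$
Its defect is
$$E_N=\alpha_N's^{-N}+c_2\sum_{i,l\le N,\ i+l\ge N}\alpha_i\alpha_ls^{-i-l}.\tag{9}$$

**Lemma 2.** Let $0<\ell<\tau$. The restriction of $g$ to $(0,2\ell)$ depends only on the restrictions of $c_1,c_2$ to $(\tau-\ell,\tau)$. If these are smooth on $[\tau-\ell,\tau]$, then $g$ is smooth on $[0,2\ell]$.

*Proof.* For two sets of coefficients that agree on $(\tau-\ell,\tau)$, (7) shows that the functions $G$ differ by $O(e^{2\ell\sigma})$ on a left half-plane. The Paley–Wiener theorem gives the first claim. For the second, the coefficients may therefore be taken smooth on $[0,\tau]$ and zero near $z=0$. Then (7) and (9) give $G=S_N(\tau,\cdot)+O(|s|^{-N})$ on a left half-plane. Hence $g$ is the sum of a polynomial and a $C^{N-2}$ function, for every $N\ge2$. ∎

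### 2.5 Properties of the closed-loop system

For a compensator of order $n$, put
$$P=\chi\det(sI-A_K),\qquad Q=PK,\qquad F=Pa-Qb.$$
The polynomials $P$ and $Q$ are divisible by $\chi$ and have degree at most $n+m$. The *characteristic function* $F$ is entire.

**Lemma 3.** The closed-loop spectrum is the zero set of $F$. In particular, the plant eigenvalues are the zeros of $\chi a$. The compensator achieves the decay rate $\rho$ if and only if $F$ has no zero in $\sigma>-\rho$. In that case $P/F$ and $Q/F$ are bounded on every half-plane $\sigma\ge\sigma_1$ with $\sigma_1>-\rho$, and
$$\partial_\sigma\log|F|\ge-\tau\qquad\text{for }\sigma>-\rho.\tag{10}$$

*Proof.* Integration in $z$ reduces the resolvent equation to a linear system for $(w_1(0),\xi,x_K)$ with determinant $\pm e^{\tau s}F$. This identifies the spectrum and proves necessity.

Let $F$ have no zero in $\sigma>-\rho$. By (P2), $a-Kb=1-D_Kqe^{-Ts}+o(1)$ in right half-planes, so Hurwitz's theorem gives $|D_Kq|e^{T\rho}\le1$. Hence $|F|/(1+|s|)^{n+m}$ is bounded away from zero on $\sigma\ge\sigma_1$, and $P/F$ and $Q/F$ are bounded there. On vertical strips $\Phi$ is bounded. For large $|s|$, eliminating $\xi$ and $x_K$ leaves a scalar equation for $w_1(0)$ with coefficient $e^{\tau s}(a-Kb)$. Thus the resolvent is bounded on every closed vertical strip in $\sigma>-\rho$, and the Gearhart–Prüss theorem (Prüss, 1984) gives the decay rate.

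Finally, put $F_0=e^{\tau s}F$. By (P1) and the lower bound above, $F_0(2\sigma_1-s)/F_0(s)$ is bounded and holomorphic on $\sigma\ge\sigma_1$. It is unimodular on the boundary, because the data are real, and is therefore bounded by one. So $|F_0(\sigma_1-t+i\omega)|\le|F_0(\sigma_1+t+i\omega)|$ for $t>0$, and $t\to0$ yields (10). ∎

## 3. Design and approximation

The compensator will be a parallel connection of two parts. The first part, $K_0$, acts at high frequencies and defines an intermediate system. The second part moves the slow eigenvalues of that system.

### 3.1 Moving the slow eigenvalues

The second part needs $O(R)$ states for each $R$-band in which it has to act, wherever these bands are located.

**Proposition 4.** Fix $\beta>0$ and $\varepsilon\in(0,\frac12]$. Let $R$ be large, $0<\rho\le R$ and $W\in[R,\infty]$. Let $K_0$ be a real, strictly proper rational function with $|K_0|\le e^{\beta R}$ on $\sigma\ge-4R$, such that $a_0=a-K_0b$ satisfies
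$$|a_0|\ge\tfrac12\quad\text{on}\quad\{\sigma\ge R\}\cup\{\sigma\ge-\rho,\ |\omega|>W\}.\tag{11}$$
Let $\Lambda$ consist of the zeros of $\chi a_0$ with $\sigma>-\rho-\varepsilon R$ and $|\omega|<W+R$. If the number $J$ of $R$-bands that meet $\Lambda$ is at most $e^{\beta R}$, then
$$n(\rho)\le\deg K_0+CJR.$$

*Proof.* *Step 1: the desired characteristic function.* By (P2) and (11), $\Lambda$ is finite and lies in $-2R<\sigma<R$. It is symmetric about the real axis. Counting multiplicities, put
$$\hat a=\frac{\chi a_0}{(s+5R)^m},\quad\hat b=\frac{\chi b}{(s+5R)^m},\quad B=\prod_{\lambda\in\Lambda}\frac{s-\lambda}{s+8R+\bar\lambda},\quad U=\frac{\hat a}{B}.$$
Since $B$ is a Blaschke product for the half-plane $\sigma>-4R$, the functions $\hat a,\hat b,U$ are holomorphic and bounded by $e^{CR}$ there. On the set in (11), $|U|\ge|\hat a|\ge c$. For $|\omega|\le W$, $U$ has no zero in the $\varepsilon R$-neighbourhood of the segment $[-\rho,R]+i\omega$. Harnack's inequality for $CR-\log|U|$ on this neighbourhood gives
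$$|U|\ge e^{-CR}\qquad\text{on }\sigma\ge-\rho.\tag{12}$$

*Step 2: a localized Bézout identity.* The polynomials $\chi$ and $\chi r$ are coprime and of degree $m$. Hence there are real polynomials $\pi_1,\pi_2$ of degree at most $m$, with coefficients $O(R^{2m})$, such that $\pi_1\chi+\pi_2\chi r=(s+5R)^{2m}$. Equivalently,
$$(s+5R)^{-m}(\pi_1,\pi_2)\,M^{-1}\,(\hat a+K_0\hat b,\ \hat b)^{\mathsf T}=1.$$
Thus $v_1\hat a+v_2\hat b=1$ with holomorphic functions $v_1,v_2$ that are bounded by $e^{CR}$ on $|\sigma|\le3R$.

Let $\mathcal J$ be the set of indices of the $J$ bands. Let $\Omega$ be the union of the rectangles $\{|\sigma|\le3R,\ |\omega-jR|\le R\}$, $j\in\mathcal J$. Its boundary has length at most $16JR$ and distance at least $R/2$ from $\Lambda$. The zero $\lambda$ contributes
$$\tfrac12\log\Big(1+\frac{4(\sigma+4R)(\operatorname{Re}\lambda+4R)}{|s-\lambda|^2}\Big)$$
to $\log(1/|B(s)|)$. Both on $\partial\Omega$ and on the line $\sigma=2R$, this is comparable to $R^2/(R^2+|\omega-\operatorname{Im}\lambda|^2)$. Since $|B|=|\hat a/U|\ge e^{-CR}$ on that line, $|B|\ge e^{-CR}$ also on $\partial\Omega$.

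With $k=\lceil R\rceil$, define for $s\notin\Omega$ with $\sigma\ge-4R$
$$h(s)=\frac1{2\pi i}\oint_{\partial\Omega}\frac{v_2(\zeta)}{B(\zeta)}\Big(\frac{8R}{8R+s-\zeta}\Big)^k\frac{d\zeta}{s-\zeta}.$$
By the residue theorem, $h$ is a strictly proper rational function. Its poles in $\sigma\ge-4R$ lie in $\Lambda$, with the same principal parts as $v_2/B$. If $\sigma=-4R$ and $s$ lies in a band whose index has distance $l$ from $\mathcal J$, then $|8R+s-\zeta|\ge(1+l)R/4$ on $\partial\Omega$. Hence
$$|h(s)|\le e^{CR}(1+l)^{-k}.\tag{13}$$

Put $X_*=1/B-h\hat b$ and $Y_*=-h\hat a$. Since $(1-v_2\hat b)/B=v_1U$, both are holomorphic on $\sigma\ge-4R$, and
$$X_*\hat a-Y_*\hat b=U.$$
The functions $X_*-1$ and $Y_*$ belong to $H^2$ of this half-plane, while $1/B-1$ belongs to $H^2$ of the opposite one. Therefore
$$\begin{pmatrix}X_*(s)-1\\ Y_*(s)\end{pmatrix}=-\frac1{2\pi}\int_{\operatorname{Re}\zeta=-4R}\begin{pmatrix}\hat b(\zeta)\\ \hat a(\zeta)\end{pmatrix}\frac{h(\zeta)}{s-\zeta}\,|d\zeta|.\tag{14}$$

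*Step 3: lumping.* Let $L\ge2$ be an integer and $\sigma\ge-2R$. In (14), discard all bands with $l>L$. There are at most $2J$ bands for each $l$, so by (13) the error is at most $e^{CR}L^{1-k}$. On each of the remaining bands, at most $(2L+1)J$ in number, put $\zeta_j=-4R+ijR$ and truncate
$$\frac1{s-\zeta}=\sum_{\iota\ge0}\frac{(\zeta-\zeta_j)^\iota}{(s-\zeta_j)^{\iota+1}}$$
after $Lk$ terms. The ratio is at most $1/4$, so this error is at most $Le^{CR}4^{-Lk}$. Here $C$ does not depend on $L$.

The resulting approximations are real rational functions $P_1/D$ and $Q_1/D$. The zeros of $D$ lie on $\sigma=-4R$, and
$$\deg Q_1<\deg P_1=\deg D\le(2L+1)LJk.$$
By (12), a sufficiently large fixed $L$ gives $|(P_1\hat a-Q_1\hat b)/D-U|<|U|$ on $\sigma\ge-\rho$.

Connect the companion realization of $Q_1/P_1$ in parallel with a minimal realization of $K_0$, whose denominator is denoted by $P_0$. The characteristic function is $P_0(s+5R)^m(P_1\hat a-Q_1\hat b)$. It has no zero in $\sigma\ge-\rho$, and Lemma 3 completes the proof. ∎

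### 3.2 Choice of the intermediate system

By (5),
$$a-K_0b=d+(G-K_0)b.\tag{15}$$
Hence $K_0$ should approximate $G$ at high frequencies. Expansions in $1/s$ do so, but their pole has to be moved to the left.

**Lemma 5.** Let $R\ge1$. Let $S$ be a real polynomial in $1/s$ without constant term, with $|S|\le1$ for $|s|\ge R/100$. Then there is a real, strictly proper $K_0$ with $\deg K_0\le CR$, with $|K_0|\le e^{CR}$ on $\sigma\ge-4R$, and with
$$|K_0-S|\le e^{-3TR}\qquad\text{for }|s+5R|\ge5.05R.$$
The constant $C$ depends only on $T$.

*Proof.* One has $|S|\le1$ on $|s+5R|\ge5.01R$. So the coefficient of $(s+5R)^{-j}$ in the Laurent series of $S$ has modulus at most $(5.01R)^j$. Take the partial sum with $\lceil CR\rceil$ terms. ∎

## 4. Restrictions on arbitrary compensators

In this section no structure is imposed on the compensator, and no regularity beyond Assumption 1 is required.

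### 4.1 Regular bands

It will be shown that a compensator of order $n$ can change the exponential size of the characteristic function in only $O((n+1)/\rho)$ bands of height $\rho$.

For a polynomial $P$, let $\tilde P$ be obtained by reflecting its zeros in $\sigma>-\rho$ across the line $\sigma=-\rho$, keeping the leading coefficient. Then $P/\tilde P$ is a Blaschke product for $\sigma>-\rho$. Terms involving $Q$ are to be omitted if $Q=0$.

Given $\eta\in(0,\frac12)$, the $\rho$-band with index $j$ is called *regular* if, on the rectangle
$$\Pi_j=\{-(1-\eta)\rho\le\sigma\le\rho,\ |\omega-j\rho|\le\rho/\eta\},$$
the following inequalities hold:
$$\big|\log|F/\tilde P|\big|\le\eta\rho,\tag{16a}$$
$$\big|\partial_\sigma\log|F/\tilde Q|\big|\le\eta,\tag{16b}$$
$$\iint_{\Pi_j}\log\Big|\frac{\tilde P\tilde Q}{PQ}\Big|\,d\sigma\,d\omega\le\eta\rho^3.\tag{16c}$$

**Proposition 6.** Fix $\eta\in(0,\frac12)$. If $\rho$ is large and a compensator of order $n$ achieves the decay rate $\rho$, then at most $C(n+1)/\rho$ bands are not regular.

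*Proof.* On $\sigma>-\rho$, the functions
$$h_1=\tau+\partial_\sigma\log|F|,\qquad h_2=\partial_\sigma\log|\tilde P|,\qquad h_3=\partial_\sigma\log|\tilde Q|$$
are harmonic and nonnegative, the first by (10). The integrand $\Psi$ in (16c) is nonnegative as well. For $\zeta\in\mathbb C$ and $\sigma\ne\operatorname{Re}\zeta$,
$$\int_{\mathbb R}\big|\partial_\sigma\log|s-\zeta|\big|\,d\omega=\pi.\tag{17}$$
Since $\Psi=0$ on $\sigma=-\rho$, this gives, for $\sigma>-\rho$,
$$\int_{\mathbb R}(h_2+h_3)\,d\omega\le2\pi(n+m),\qquad\int_{\mathbb R}\Psi\,d\omega\le4\pi(n+m)(\sigma+\rho).\tag{18}$$
The rectangles $\Pi_j$ have bounded overlap. Hence (16c) fails for at most $C(n+1)/\rho$ indices.

*Step 1: estimates on the imaginary axis.* Fix $\delta>0$, put $L=\max(6/\delta,7/T)$ and let $\rho>3L$. By (P2) and (17), the following holds for all $\omega$ outside a set of measure at most $C(n+1)$. On the segment $[-3L,0]+i\omega$,
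$$|a-1|\le\tfrac14,\qquad|e^{Ts}b/q-1|\le\tfrac14,$$
and the total variations of $\log|P|$ and $\log|Q|$ sum to at most one.

On such a segment, $\Xi=Kb/a$ satisfies $|\Xi|\le\frac12$ for $-L\le\sigma\le0$. Suppose that this fails. The oscillation of $\log|\Xi|+T\sigma$ is less than $3$, so $|\Xi|\ge\frac12e^{TL-3}>2$ for $-3L\le\sigma\le-2L$. Then $F=-Qb(1-1/\Xi)$ gives
$$\log|F(-3L+i\omega)|-\log|F(-2L+i\omega)|\ge TL-3>\tau L,$$
in contradiction to (10).

Consequently $F/P=a(1-\Xi)$ satisfies $|\log|F/P||\le1$ for $-L\le\sigma\le0$. By the mean value theorem, $|h_1-\tau|\le3/L$ at some point of this shorter segment. By Harnack's inequality, $h_1$ varies on it only by a factor $1+O(L/\rho)$. Now apply Chebyshev's inequality to (18). For large $\rho$ and all $\omega$ outside a set of measure at most $C(n+1)$, one obtains at $s=i\omega$
$$|h_1-\tau|\le\delta,\qquad h_2+h_3\le\delta,\qquad\big|\log|F/\tilde P|\big|\le\delta\rho.\tag{19}$$
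Thus, with at most $C(n+1)/\rho$ exceptions, (19) holds on at least half of each interval $|\omega-j\rho|\le\rho/2$.

*Step 2: continuation to the rectangle.* It remains to show that this property implies (16a) and (16b) if $\delta=\delta(\eta)$ is small. Otherwise there is a sequence of counterexamples with $\delta\to0$. Use the variable $\zeta=s/\rho-ij$. The rescaled sets on which (19) holds lie in $i[-\frac12,\frac12]$ and have measure at least $\frac12$. The same is true of the upper limit $Z$ of these sets along any subsequence.

By Harnack's inequality, along a subsequence $h_2,h_3\to0$ and $h_1\to h_\infty$ locally uniformly on $\operatorname{Re}\zeta>-1$. The harmonic function $V=\rho^{-1}\log|F/\tilde P|$ has the horizontal derivative $h_1-\tau-h_2$. Hence all its second derivatives are locally bounded along the sequence. Moreover, $|V|\le\delta$ at two points of $i[-\frac12,\frac12]$ with distance at least $\frac14$. So $V$ is locally bounded, and a further subsequence converges to a harmonic function $V_\infty$.

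By (19), $V_\infty$ and its normal derivative $h_\infty-\tau$ vanish on $Z$. By real analyticity they vanish on the whole imaginary axis. Thus $V_\infty\equiv0$ and $h_\infty\equiv\tau$. Therefore (16a) and (16b) eventually hold, a contradiction. ∎

### 4.2 Two lower bounds

The functions $X=P/F$ and $Y=Q/F$ are holomorphic on $\sigma>-\rho$ and satisfy
$$Xa-Yb=1.\tag{20}$$
For a regular band, (16a), (20), (P1) and (P3) give
$$|X|+|Y|\le Ce^{\eta\rho}\qquad\text{on }\Pi_j\cap\{\sigma\le-\sigma_0\}.\tag{21}$$

**Proposition 7.** Either $n(\rho)\ge c\rho$ for large $\rho$, or $m=0$ and $a\equiv1$. In the second case the plant has no eigenvalue and $n(\rho)=0$.

*Proof.* Suppose that $n(\rho)/\rho\to0$ along a sequence $\rho\to\infty$. By Proposition 6, all bands are regular for some $\eta\to0$. Let $H$ be the supremum of $\max(|X|,|Y|)$ on the imaginary axis. It is finite by Lemma 3, and $H\ge c$ by (20). Use (21) on the line $\sigma=-\rho/2$, the three-lines theorem and the maximum principle. For every fixed $L$ they give
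$$\max(|X|,|Y|)\le(1+o(1))H\qquad\text{on }\sigma\ge-L.$$
By the theorems of Montel and Liouville, every sequence of vertical translates of $(X,Y)/H$ has a subsequence converging to a constant pair $(X_\infty,Y_\infty)$.

Along a further subsequence, the same translates of $(a,b)$ converge to a pair $(a_\infty,b_\infty)$. By (P2), this is either a translate of $(a,b)$ or $(1,q'e^{-Ts})$ with $|q'|=|q|$. Equation (20) gives
$$X_\infty a_\infty-Y_\infty b_\infty=\lim H^{-1}.$$
Letting $\sigma\to-\infty$ shows $Y_\infty=0$, by (P3). Letting $\sigma\to+\infty$ shows $X_\infty=\lim H^{-1}$.

Translates centered at points where $H$ is asymptotically attained have $|X_\infty|=1$. So $H\to1$ along a subsequence. Repeating the argument without translation gives $X\to1$ locally uniformly and $a\equiv1$. Since $X$ vanishes at the zeros of $\chi$, also $m=0$. The last assertion follows from Lemma 3. ∎

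**Proposition 8.** Let $0<\ell<\tau$ and $\varepsilon>0$. For large $\rho$,
$$\#\big\{j:\mu_j(\mathcal H_\ell)>e^{-(T-2\ell-\varepsilon)\rho}\big\}\le C\big(n(\rho)+1\big).$$

*Proof.* Take a compensator of order $n$ with decay rate $\rho$. Fix $\eta\in(0,\frac12)$ with $(1+T)\eta<\min(\varepsilon,T)$. Let $\Gamma$ be the line $\sigma=-(1-\eta)\rho$, and put
$$B=P/\tilde P,\qquad K_1=Q/\tilde P,\qquad\delta=e^{-T\rho+(1+T)\eta\rho}.$$
By (5), $F/\tilde P=Bd+(BG-K_1)b$. Hence $|BG-K_1|\le C\delta$ and $|K_1|\le2$ on the part of $\Gamma$ in regular bands.

On $\Gamma$, the function $K_2=K_1/(1+e^{-T\rho}|K_1|^2)$ is the restriction of a proper rational function of degree at most $2(n+m)$. It is bounded by $e^{T\rho/2}$ on $\Gamma$, and $|K_2-K_1|\le8\delta$ in the regular bands. Put
$$\Theta(s)=\prod_{j\text{ not regular}}\Big(\frac{s-ij\rho}{s-ij\rho+2\rho}\Big)^k.$$
This is a Blaschke product for $\sigma>-\rho$. On the part of $\Gamma$ in band $j$, the corresponding fraction has modulus at most $1-c$. With a suitable $k=\lceil C\rho\rceil$, one obtains $|\Theta|\le e^{-2T\rho}$ there. Thus
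$$|(BG-K_2)\Theta|\le C\delta\ \text{ on all of }\Gamma,\qquad\deg\Theta\le C(n+1).$$

Let $\psi_1,\psi_2\in L^2(0,\ell)$ have the Laplace transforms $f_1,f_2$. Their norms in $H^2(\sigma>-\rho)$ are at most $Ce^{\rho\ell}\|\psi_i\|$. Require that $f_1=B\Theta f_0$ with $f_0\in H^2(\sigma>-\rho)$, and that $K_2f_0$ has no pole to the right of $\Gamma$. These are at most $C(n+1)$ linear conditions on $\psi_1$. The functions $f_0$ and $f_1$ have the same norm, and $\int_\Gamma K_2\Theta f_0f_2\,d\omega=0$ by Cauchy's theorem. Parseval's identity gives
$$\int_0^\ell(\mathcal H_\ell\psi_1)\psi_2\,dt=\frac1{2\pi}\int_\Gamma Gf_1f_2\,d\omega=\frac1{2\pi}\int_\Gamma(BG-K_2)\Theta f_0f_2\,d\omega.$$
Hence $\mathcal H_\ell$ has norm at most $C\delta e^{2\rho\ell}$ on a subspace of codimension at most $C(n+1)$. The min–max principle proves the claim. ∎

## 5. The least compensator order

The construction of Section 3 can now be compared with the restrictions of Section 4.

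### 5.1 Analytic and Gevrey coupling

**Theorem 9.** If $c_1,c_2$ are of Gevrey class $\gamma\ge1$ on $[0,\tau]$, then $n(\rho)\le C\rho^\gamma$ for large $\rho$. For every $\gamma\ge1$ there are such coefficients with $n(\rho)\asymp\rho^\gamma$. If $c_1,c_2$ are analytic on $[0,\tau]$ and the plant has an eigenvalue, then $n(\rho)\asymp\rho$.

*Proof.* The norms $\|f\|_j=\sum_{i\le j}\vartheta^i\|f^{(i)}\|_\infty/i!^\gamma$ are submultiplicative and satisfy $\|f'\|_{j-1}\le\vartheta^{-1}j^\gamma\|f\|_j$. For small $\vartheta>0$ there is $C_0\ge1$ with $\|c_1\|_j,\|c_2\|_j\le C_0$ for all $j$. Put
$$N=\lceil2T\rho\rceil,\qquad\omega_N=(\vartheta^{-1}+C_0)N^\gamma.$$
Then $\|\alpha_j\|_{N+1-j}\le C_0\omega_N^{j-1}$ for $1\le j\le N$. Indeed, (8) gives the induction step
$$2\|\alpha_{j+1}\|_{N-j}\le\vartheta^{-1}N^\gamma C_0\omega_N^{j-1}+NC_0^3\omega_N^{j-2}\le2C_0\omega_N^j.$$
For $|s|\ge4\omega_N$ it follows that $|S_N|\le2C_0/|s|\le1$ and, by (9), $|E_N|\le C4^{-N}$. Put $S=S_N(\tau,\cdot)$. By (7) with $z=0$,
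$$e^{-T\sigma}|G-S|\le C/|s|+Ce^{-T\rho}\qquad\text{for }-\rho\le\sigma\le-\sigma_0,\ |s|\ge4\omega_N.$$

Let $R=\max(400\omega_N,100\rho)$ and take $K_0$ from Lemma 5. The set $\{\sigma\ge-\rho,\ |s|\ge R\}$ lies in $|s+5R|\ge5.05R$. On this set $|a-K_0b|\ge\frac12$ for large $\rho$. For $\sigma\le-\sigma_0$ this follows from (15) and (P3), and for $\sigma\ge-\sigma_0$ from (P2). Proposition 4 applies with $W=R$, $\varepsilon=\frac12$ and $J\le5$, and gives $n(\rho)\le CR\le C\rho^\gamma$.

For $c_2=0$, the Riccati equation gives $g(t)=-\frac12c_1(\tau-t/2)$ on $(0,T)$. With $\ell=\tau/2$, choose $c_1$ such that
$$g(t)=\sum_{j\ge1}e^{-j^{1/\gamma}}\cos(2\pi jt/\ell)$$
there. This function is of Gevrey class $\gamma$, and $\mathcal H_\ell$ has the eigenvalues $\pm\frac\ell2e^{-j^{1/\gamma}}$. Proposition 8 gives $n(\rho)\ge c\rho^\gamma$. The last assertion follows from Proposition 7. ∎

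### 5.2 The growth exponent for rough coupling

Define
$$p(\ell)=\inf\{p>0:\mathcal H_\ell\in\mathfrak S_p\},\qquad\kappa=\sup_{0<\ell<\tau}2(\tau-\ell)\,p(\ell).$$
The function $p$ is nondecreasing. It is bounded by $2$, since $\mathcal H_\ell$ is a Hilbert–Schmidt operator.

Two published results will be used. Both hold for all $0<p<\infty$.

* Let $f\in L^2$ have compact support in $(0,\infty)$. If the operator with kernel $f(t+t')$ on $L^2(0,\infty)$ belongs to $\mathfrak S_p$, then the Fourier transform of $f$ belongs to $L^p(\mathbb R)$. This is a special case of the theorem of Peller and Semmes (Peller, 2003, Chapter 6).
* If $f$ is entire of exponential type $t_0$, then $\int|f(\sigma+i\omega)|^pd\omega\le e^{pt_0|\sigma|}\int|f(i\omega)|^pd\omega$. This is the Plancherel–Pólya inequality (Boas, 1954, Section 6.7).

**Theorem 10.** If $c_1,c_2$ are smooth on some interval $[\tau-\ell_0,\tau]$ with $0<\ell_0<\tau$, then
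$$\limsup_{\rho\to\infty}\frac{\log(1+n(\rho))}{\rho}=\kappa.$$
The inequality "$\ge$" holds without this smoothness.

*Proof.* Suppose that $1+n(\rho)\le e^{\kappa'\rho}$ for large $\rho$. Proposition 8 gives $p(\ell)\le\kappa'/(T-2\ell-\varepsilon)$ for all small $\varepsilon>0$. Hence $\kappa\le\kappa'$, which proves "$\ge$".

For the converse, note first that $\mathcal H_\ell\in\mathfrak S_p$ and $\phi\in C_c^\infty(0,2\ell)$ imply that $\phi g$ has a Fourier transform in $L^p$. To see this, expand $\phi$ in its rapidly convergent Fourier series on $(0,2\ell)$. Each exponential multiplies $\mathcal H_\ell$ by unitary operators on both sides. So the kernel $(\phi g)(t+t')$ defines an operator in $\mathfrak S_p$ on $L^2(0,\ell)$. Now cut the quadrant $t,t'>0$ into small squares. Finitely many meet the support of the kernel, and each of these can be translated into $(0,\ell)^2$ without changing $t+t'$. Hence the operator on $L^2(0,\infty)$ also belongs to $\mathfrak S_p$, and the first cited result applies.

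Fix a small $\eta>0$ and an integer $N\ge2T/\eta$. Choose a smooth partition of unity $\phi_0,\phi_1,\dots,\phi_I,\phi_\infty$ on $[0,\infty)$, subordinate to the intervals
$$[0,2\ell_0),\qquad(t_i,t_i+\eta)\ \text{ with }0<t_i<T-\eta,\qquad(T-\eta,\infty).$$
Put $f_i(s)=\int\phi_i(t)g(t)e^{(t-T)s}dt$, so that $e^{-Ts}G=\sum_if_i$. By Lemma 2 and integration by parts,
$$e^{Ts}f_0=S+O(|s|^{-N})\qquad\text{for }\sigma\le0,$$
where $S$ is a real polynomial in $1/s$ without constant term.

For $1\le i\le I$, put $p_i=p((t_i+\eta)/2)+\eta$. Then $f_i\in L^{p_i}(i\mathbb R)$. For $\sigma\le-\sigma_0$, the Plancherel–Pólya inequality and Plancherel's theorem give
$$\int|f_i|^{p_i}d\omega\le Ce^{p_i(T-t_i)|\sigma|},\qquad\int|f_\infty|^2d\omega\le Ce^{2\eta|\sigma|}.\tag{22}$$
Moreover, $p_i(T-t_i)\le\kappa+(T+2)\eta$.

Let $R=\rho$ be large and take $K_0$ from Lemma 5. By (P2), condition (11) holds with $W=\infty$. Consider a zero of $\chi(a-K_0b)$ with $\sigma>-(1+\eta)\rho$ and $|s|\ge11\rho$. By (P2) it lies in $\sigma\le-\sigma_0-1$. By (15), (P3) and Lemma 5 it satisfies $e^{-T\sigma}|G-S|\ge c$. Hence either $|s|^N\le Ce^{2T\rho}$, or one of $f_1,\dots,f_I,f_\infty$ has modulus at least $c$ at this zero. By (1) and (22), the number of $\rho$-bands containing zeros with $\sigma>-(1+\eta)\rho$ is
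$$J\le C\exp\big((1+\eta)(\kappa+(T+2)\eta)\rho\big).$$
Proposition 4 with $\varepsilon=\eta$ gives $n(\rho)\le C\rho(1+J)$. Letting $\rho\to\infty$ and then $\eta\to0$ completes the proof. ∎

For piecewise smooth coupling, $\kappa$ can be read off from the coefficients.

**Corollary 11.** Let $c_1,c_2$ be piecewise smooth with break points $0<z_1<\dots<z_I<\tau$, where $I\ge1$. Suppose that $c_1^{(k_i)}$ jumps at $z_i$, while the derivatives of $c_1$ and $c_2$ of order less than $k_i$ are continuous there. Then
$$\lim_{\rho\to\infty}\frac{\log n(\rho)}{\rho}=\max_i\frac{2z_i}{k_i+1}.$$

*Proof.* Let $\tau-\ell$ not be a break point. If $(\tau-\ell,\tau)$ contains no break point, then $p(\ell)=0$ by Lemma 2. Otherwise, let $k$ be the least $k_i$ belonging to this interval. By Lemma 2, it may be assumed that there are no other break points and that the coefficients vanish near $z=0$.

By (8), the functions $\alpha_1,\dots,\alpha_k$ and $\alpha_{k+1}-2^{-k-1}c_1^{(k)}$ are continuous. So the jump $\beta_i$ of $\alpha_{k+1}$ at $z_i$ is nonzero exactly if $k_i=k$. Between the break points, $\Delta=G-S_{k+2}$ solves (6) with $E=O(|s|^{-k-2})$. At $z_i$ it jumps by $-\beta_is^{-k-1}+O(|s|^{-k-2})$. On a left half-plane this first gives $G(z,s)=O(1/|s|)$, and then
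$$G(s)=S_{k+2}(\tau,s)-s^{-k-1}\sum_i\beta_ie^{t_is}+O(|s|^{-k-2}),\qquad t_i=2(\tau-z_i).$$
Therefore, on $(0,2\ell)$,
$$g(t)=\sum_i\beta_i'\,(t_i-t)_+^k+g_1(t),$$
where $g_1$ has $k+1$ derivatives in $L^2$, and $\beta_i'\neq0$ exactly if $k_i=k$.

The operator with kernel $g_1(t+t')$ maps $L^2$ compactly into the Sobolev space of order $k+1$. Its singular values are thus $o(j^{-k-1})$. On an interval centered at $t_i/2$, the kernel $(t_i-t-t')_+^k$ represents $k!$ times the $(k+1)$-fold integration, composed with a reflection. The singular values of that operator are $\asymp j^{-k-1}$. Using the intervals $(0,t_i)$ gives $\mu_j(\mathcal H_\ell)\le Cj^{-k-1}$. Compression to a small interval centered at one $t_i/2$ with $\beta_i'\ne0$ gives the reverse bound, since the other truncated powers have finite rank there. Hence
$$\mu_j(\mathcal H_\ell)\asymp j^{-k-1},\qquad p(\ell)=1/(k+1).$$

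As $p$ is monotone, $\kappa=\max_i2z_i/(k_i+1)$. Theorem 10 gives the upper limit. Proposition 8 gives $1+n(\rho)\ge ce^{(T-2\ell-\varepsilon)\rho/(k+1)}$ for all large $\rho$, and thus the lower limit. ∎

### 5.3 Order and slow spectrum

The *bandwidth of the slow spectrum* is the Lebesgue measure
$$\nu(\rho)=\Big|\bigcup_\lambda\,[\operatorname{Im}\lambda-\rho,\ \operatorname{Im}\lambda+\rho]\Big|,$$
where $\lambda$ runs through the plant eigenvalues with $\operatorname{Re}\lambda>-\rho$. For $\frac12\le\vartheta\le2$, the quantity $\nu(\vartheta\rho)/\rho$ is comparable to the number of $\rho$-bands that contain an eigenvalue with real part above $-\vartheta\rho$.

**Theorem 12.** Let $\varepsilon\in(0,\frac12)$. For large $\rho$,
$$n(\rho)\le C\,\nu\big((1+\varepsilon)\rho\big).$$
If $c_1=0$ on some interval $(\tau',\tau)$ with $0<\tau'<\tau$, then also
$$n(\rho)\ge c\,\nu\big((1-\varepsilon)\rho\big).$$

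*Proof.* Every zero of $a$ with $|s|\ge\sigma_0$ satisfies $|M_{11}-1|+C|M_{12}|\ge1$. By (1), (4) and Plancherel's theorem, the eigenvalues in $\sigma\ge-2\rho$ meet at most $e^{C\rho}$ bands. Proposition 4 with $K_0=0$, $R=\rho$ and $W=\infty$ gives the upper bound.

For the lower bound, it will be shown that, for small $\eta$ and large $\rho$, no regular band contains a plant eigenvalue $\lambda$ with $\operatorname{Re}\lambda>-(1-\varepsilon)\rho$. Proposition 6 then gives $\nu((1-\varepsilon)\rho)\le C(n(\rho)+1)$, and Proposition 7 removes the additive constant.

Suppose that there is a sequence of counterexamples with $\eta\to0$ and $\rho\to\infty$. Then $Q\neq0$, since $F(\lambda)\ne0$. Use the variable $\zeta=(s-i\operatorname{Im}\lambda)/\rho$. By (16b), the horizontal derivative of the harmonic function $V=\rho^{-1}\log|\tilde Q/F|$ tends to zero, and so do all its second derivatives. Hence
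$$V=\theta_0+\theta_1\operatorname{Im}\zeta+o(1)$$
locally uniformly on $|\operatorname{Re}\zeta|<1$, with numbers $\theta_0,\theta_1$ that vary along the sequence.

At the eigenvalue, $F(\lambda)=-(Q/\chi)(\lambda)\,(\chi b)(\lambda)$. The zeros of $\tilde\chi$ lie within a bounded distance of $-2\rho$, so $|\tilde\chi(\lambda)|\ge c(1+|\lambda|)^m$. By (P1),
$$|(\tilde Q/F)(\lambda)|\ge|\tilde\chi(\lambda)|/|(\chi b)(\lambda)|\ge ce^{-T(1-\varepsilon)\rho}.$$
Since $\operatorname{Re}\lambda\le C$, it follows that $\theta_0\ge-T(1-\varepsilon)-o(1)$.

By (16a) and (16c), along a subsequence
$$\rho^{-1}\log|X|\to0,\qquad\rho^{-1}\log|Y|-V\to0$$
almost everywhere on $|\operatorname{Re}\zeta|<1$. Now (21) gives $\limsup(\theta_0+\theta_1\operatorname{Im}\zeta)\le0$ for almost every value of $\operatorname{Im}\zeta$. As $\theta_0$ is bounded below, $\theta_1\to0$. Along a further subsequence, $\theta_0$ converges to a number $\theta_\infty\ge-T(1-\varepsilon)$.

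Almost everywhere on the strip $-1<\operatorname{Re}\zeta<-1+\varepsilon$, property (P3) now yields
$$\rho^{-1}\log|Yb|\to\theta_\infty-T\operatorname{Re}\zeta>0.$$
By (20), $\rho^{-1}\log|a|$ has the same limit there.

Since $c_1=0$ on $(\tau',\tau)$, the function $a$ coincides with that of the plant truncated at $\tau'$. So $|a|\le Ce^{-2\tau'\sigma}$ for $\sigma\le-\sigma_0$. The subharmonic functions
$$\rho^{-1}\log|a|+2\tau'\operatorname{Re}\zeta$$
are therefore uniformly bounded above on $\operatorname{Re}\zeta<-\frac12$. Almost everywhere on the strip they converge to $\theta_\infty-2(\tau-\tau')\operatorname{Re}\zeta$.

Choose a vertical line in the strip on which the convergence holds almost everywhere, and a point of convergence in the strip to its left. By Poisson's inequality for the half-plane and Fatou's lemma, the limit at this point is at most the constant limit on the line. But it is strictly larger, because $\tau'<\tau$. This contradiction completes the proof. ∎

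**Application to the example system.** Since $m=1$, Proposition 7 gives $n(\rho)\ge c\rho$ for the line (3). If the friction extends to the actuator, the coefficients are analytic and Theorem 9 applies. Otherwise they jump at $\tau_0$ and Corollary 11 applies. Hence
$$n(\rho)\asymp\rho\quad\text{if }\tau_0=\tau,\qquad\log n(\rho)\sim2\tau_0\rho\quad\text{if }\tau_0<\tau.$$
An arbitrarily short frictionless section in front of the actuator thus lowers the best decay rate attainable with $n$ states from order $n$ to $(1+o(1))(\log n)/(2\tau_0)$.

For $\tau_0=\tau$, equations (5), (7) and (9) give
$$a=1+o(1)+(1+o(1))\frac{qc_1(\tau)}{2s}e^{-Ts}\qquad\text{as }\sigma\to-\infty.$$
By Rouché's theorem, the plant has a chain of eigenvalues with asymptotic spacing $2\pi/T$ along $\sigma=-T^{-1}\log|\omega|+O(1)$. A design with one state per slow plant eigenvalue therefore needs at least $ce^{T\rho}$ states, although $O(\rho)$ states suffice. This also shows that the hypothesis on $c_1$ in Theorem 12 cannot be dropped.

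## 6. Conclusion

For the system class (2) under Assumption 1, the least compensator order has been bounded from both sides. It is at most linear in the decay rate for analytic coupling, and at least linear for every plant with an eigenvalue. For coupling that is smooth near the actuator, its upper exponential growth rate is the number $\kappa$ defined by the Hankel singular values of the reflection kernel. If $c_1$ vanishes near the actuator, the order is governed by the bandwidth of the slow spectrum. The lower bounds apply to all linear time-invariant compensators, whether obtained by early lumping, late lumping or direct optimization.

The constants in the lower bounds come from compactness arguments and are not explicit. For coupling that is rough up to the actuator, $\kappa$ has only been shown to be a lower bound for the growth rate. Overshoot, robustness and non-collocated measurements are not addressed.
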